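# Learning a Correlated Equilibrium with a Near-Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret learning finds an $\varepsilon$-correlated equilibrium of an unknown $n$-player binary-action game from $O(\varepsilon^{-2}\log n)$ queries at pure action profiles. The known lower bounds are far from this rate. This paper determines the randomized query complexity in both parameters: it is $\widetilde\Theta(\min\{1/\varepsilon^2,\sqrt n/\varepsilon\})$, until $\varepsilon$ becomes exponentially small in $n$. The upper bound comes from an entropy-regularized centroid method with sampled cuts. The lower bound hides rare, indispensable profiles behind random circulations on the hypercube. We also show that an exact correlated equilibrium requires $2^{\Omega(n)}$ queries even with payoffs in $\{0,1\}$, bounded error, and no charge for the size of the output. This answers two open problems of Hart and Nisan.

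## 1 Introduction

Consider a game with $n$ players, $m$ actions per player, and unknown payoffs $u_i:[m]^n\to[0,1]$. Equilibrium learning asks for a distribution $x$ over action profiles such that

$$
\mathbb E_{v\sim x}\Big[\mathbf 1\{v_i=a\}\big(u_i(b,v_{-i})-u_i(v)\big)\Big]\le\varepsilon\qquad\text{for all } i\in[n],\ a,b\in[m]. \tag{1}
$$

Such an $x$ is an $\varepsilon$-correlated equilibrium ($\varepsilon$-CE). The payoff tables have exponential size, so the learner can inspect only a few profiles. A query at a profile $v$ reveals what the players would see in one round of full-information play, namely the vectors $u_i(\cdot,v_{-i})$. We focus on $m=2$, the standard case for studying many players.

Regret minimization solves (1) with $O(\varepsilon^{-2}\log n)$ queries (Cesa-Bianchi & Lugosi, 2006). Much faster rates are possible when *expected* payoffs under mixed strategies are available. However, one such expectation involves exponentially many profiles, and estimating it by sampling brings back the factor $\varepsilon^{-2}$.

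Hart & Nisan (2018) showed that both randomization and approximation are necessary with pure queries. Their results leave open how many queries a randomized algorithm needs for a given $n$ and $\varepsilon$. Their lower bound for exact equilibria also has two restrictions: it uses payoffs with $\Omega(n)$ bits, and it charges bounded-error algorithms for the support of the output. Their Open Problems 2 and 3 ask whether these restrictions can be removed.

Our contributions are as follows.

- We propose RECUT, a **RE**gularized centroid method with sampled **CUT**s. It finds an $\varepsilon$-CE with $\widetilde O(\sqrt n/\varepsilon)$ expected queries. Up to logarithms, this improves on regret minimization whenever $\varepsilon<1/\sqrt n$.
- We prove that every randomized algorithm has cost $\widetilde\Omega(\min\{1/\varepsilon^2,\sqrt n/\varepsilon\})$. Hence regret minimization is nearly optimal for $\varepsilon\ge1/\sqrt n$, and RECUT is nearly optimal below this threshold.
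- We answer both open problems affirmatively. An exact CE of a game with payoffs in $\{0,1\}$ requires $\Omega(2^{n/4}/n)$ queries, even for bounded-error algorithms whose output is free.

## 2 Related Works

Convergence of no-regret play to correlated equilibria goes back to Foster & Vohra (1997) and Hart & Mas-Colell (2000). With expected-utility feedback, Syrgkanis et al. (2015) reduced the regret in $T$ rounds from $T^{1/2}$ to $T^{1/4}$. It was later reduced to polylogarithmic (Daskalakis et al., 2021; Anagnostides et al., 2022) and then to a constant (Liu et al., 2026; Abbadi et al., 2026). With the same oracle, the ellipsoid method computes an exact CE (Papadimitriou & Roughgarden, 2008; Jiang & Leyton-Brown, 2015). These guarantees rely on exact expectations.

Learning equilibria from pure payoff queries was studied by Fearnley et al. (2015). Babichenko & Barman (2015) proved an exponential lower bound for computing an exact CE deterministically. Hart & Nisan (2018) extended it to deterministic approximate algorithms and to randomized exact algorithms. Their randomized bound tolerates exponentially small $\varepsilon$, which gives $\varepsilon^{-\Omega(1)}$ after adding idle players. Goldberg & Roth (2016) determined the logarithmic dependence on $n$ for constant $\varepsilon$. Peng & Rubinstein (2024) studied the regime of many actions. We know of no earlier result that determines the exponent of $1/\varepsilon$.

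## 3 Algorithm

We begin with notation and the query model. Let $\Delta$ be the probability simplex in $\mathbb R^N$ and $H(w)=-\sum_k w_k\log w_k$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors.

A *deviation* is a pair $(i,\phi)$ with $\phi:[m]\to[m]$. Given $N\ge2$ deviations $(i_k,\phi_k)$, define $r(v)\in[-1,1]^N$ by

$$
r_k(v)=u_{i_k}\big(\phi_k(v_{i_k}),v_{-i_k}\big)-u_{i_k}(v).
$$

We call $x$ an *$\varepsilon$-equilibrium* if $\mathbb E_x r_k\le\varepsilon$ for all $k$. Problem (1) is the case $N=nm(m-1)$. Coarse correlated equilibrium is the case of the $N=nm$ constant deviations.

**Definition 1 (Queries and cost).** A query at $v\in[m]^n$ returns $u_i(b,v_{-i})$ for all $i$ and $b$. Following Hart & Nisan (2018), the cost of a run is the number of queries plus the support size of the output. We write $\mathsf Q(n,\varepsilon)$ for the least worst-case expected cost of a randomized algorithm that, on every $n$-player binary-action game, outputs an $\varepsilon$-CE with probability at least $1/2$.

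Each $w\in\Delta$ defines a product distribution $p_w$, as in Hart & Schmeidler (1989). Let $\omega_i=\sum_{k:i_k=i}w_k$. Player $i$ uses a stationary distribution of the Markov chain that moves from $a$ to $\phi_k(a)$ with probability $w_k/\omega_i$, for those $k$ with $i_k=i$. If $\omega_i=0$, the choice is arbitrary. By stationarity, the terms of player $i$ in $\langle w,r(v)\rangle$ have mean zero for each fixed $v_{-i}$. Therefore

$$
\mathbb E_{v\sim p_w}\langle w,r(v)\rangle=0. \tag{2}
$$

### 3.1 The Proposed Algorithm

Let $\mu$ be the probability measure on $\Delta$ with density proportional to $e^{\lambda H(w)}$. For a convex set $\mathcal K\subseteq\Delta$ of positive measure, let $W$ have law $\mu$ conditioned on $\mathcal K$. We call $w\in\Delta$ a *center* of $\mathcal K$ if

$$
|\langle w-\mathbb EW,r\rangle|\le0.1\sqrt{\operatorname{Var}\langle W,r\rangle}\qquad\text{for all } r\in\mathbb R^N. \tag{3}
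$$

In particular, $\mathbb EW$ is a center.

> **Algorithm 1: RECUT**
>
> **Input:** accuracy $\varepsilon\in(0,1)$. Set $\lambda=N\log(4/\varepsilon)/\log N$ and $\mathcal K_0=\Delta$.
>
> For $t=1,2,\dots$:
>
> 1. Let $w^t$ be a center of $\mathcal K_{t-1}$.
> 2. Draw $v^t\sim p_{w^t}$, query it, and set $r^t=r(v^t)$.
> 3. If some distribution on $\{v^1,\dots,v^t\}$ is an $\varepsilon$-equilibrium, output it and stop.
> 4. Set $\mathcal K_t=\mathcal K_{t-1}\cap\{w:\langle w,r^t\rangle\ge\varepsilon/2\}$.

Line 3 is a linear program. The set $\mathcal K_t$ contains every dual certificate of its infeasibility, and the algorithm makes progress by shrinking this set. Two observations explain the rate.

**Sampling noise.** The cut in Line 4 has depth $s=\varepsilon/2-\langle w^t,r^t\rangle$ at the center. By (2), the expected depth is $\varepsilon/2$. Every sampled cut is valid, so no expected payoff has to be estimated.

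**Rare deep cuts.** The depth may be positive only rarely, but then it must be large. The usual analysis of a centroid method credits a cut with a constant-factor reduction, however deep it is. Under $\mu$, a cut of depth $s>0$ also reduces the measure by a factor $e^{-\lambda s^2/2}$. Together, the two estimates reduce the log-measure by at least $\sqrt\lambda\,s/3$. This is linear in $s$, so only the expected depth matters.

**Remark 1.** Cutting planes in this dual space are due to Papadimitriou & Roughgarden (2008). Jiang & Leyton-Brown (2015) use cuts from pure profiles, which they find through expected payoffs. Approximate centroids as in (3) follow Bertsimas & Vempala (2004), and they can be computed by log-concave sampling (Lovász & Vempala, 2007). Our bounds count queries only.

## 4 Theoretical Analysis

This section states the upper and lower bounds. Appendix A describes the hard games, and Appendix B contains all proofs.

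**Theorem 1 (Upper bound).** For every game, every family of $N\ge2$ deviations and every $\varepsilon\in(0,1)$, Algorithm 1 stops almost surely and outputs an $\varepsilon$-equilibrium. Its number $\tau$ of queries satisfies

$$
\mathbb E\tau\le\frac{12\sqrt{N\log N\,\log(4/\varepsilon)}+3}{\varepsilon}.
$$

**Theorem 2 (Lower bound).** There are universal constants $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $n\ge C\log(1/\varepsilon)$,

$$
\mathsf Q(n,\varepsilon)\ge c\min\left\{\frac{1}{\varepsilon^2\log^{10}(1/\varepsilon)},\ \frac{\sqrt n}{\varepsilon\log^{11/2}(1/\varepsilon)}\right\}.
$$

**Corollary 1 (Complexity bounds).**

- For $e^{-n/C}\le\varepsilon\le\varepsilon_0$, we have $\mathsf Q(n,\varepsilon)=\widetilde\Theta(\min\{1/\varepsilon^2,\sqrt n/\varepsilon\})$.
- For $\varepsilon\le e^{-n/C}$, we have $\mathsf Q(n,\varepsilon)=2^{\Theta(n)}$.
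- With $m$ actions, $\widetilde O(m\sqrt n/\varepsilon)$ queries suffice for (1), and $\widetilde O(\sqrt{nm}/\varepsilon)$ queries suffice for a coarse correlated equilibrium.

**Remark 2 (Other query models).** In Hart & Nisan (2018), a query returns one payoff $u_i(v)$ or the $n$ payoffs at $v$. Our query reveals more, so our lower bounds hold in both of these models. For $m=2$, our upper bounds transfer with a loss of at most a factor $2n$. Thus, when polynomial factors in $n$ are allowed, the optimal exponent of $1/\varepsilon$ is one in each model.

Theorem 2 also limits learning dynamics. The regret of player $i$ after $T$ rounds is $\max_b\sum_{t\le T}(u_i(b,v^t_{-i})-u_i(v^t))$.

**Corollary 2 (Regret and exploration).** There are universal constants $S_0,c'>0$ such that the following holds for $S_0\le S\le e^{c'n}$. Suppose the players have no prior knowledge of the payoffs, observe realized utility vectors, and visit at most $S$ distinct profiles in $T$ rounds. They may share all observations and randomness. Then on some binary-action game, with probability greater than $1/2$, some player has regret greater than

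$$
\frac{T}{\log^6S}\min\left\{\frac1{\sqrt S},\frac{\sqrt n}{S}\right\}.
$$

Taking $S=T$ shows that $\sqrt T$ regret is nearly optimal in self-play under this feedback when $n\ge T$.

**Theorem 3 (Exact equilibria of win-lose games).** Suppose a randomized algorithm outputs an exact CE with probability at least $1/2$ on every $n$-player binary-action game with payoffs in $\{0,1\}$. Then it makes $\Omega(2^{n/4}/n)$ expected queries on some such game. The output may have arbitrary support and is not charged.

**Remark 3 (Earlier techniques).** The view of payoff differences as flows appears in Candogan et al. (2011) and Hart & Nisan (2018). We also take the closure of a query set, and the use of a hidden path, from Hart and Nisan. The likelihood comparison in Lemma 2 is that of the Laplace mechanism (Dwork et al., 2006). The walk in the proof of Theorem 3 is from Aaronson (2006).

## 5 Conclusion

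We determined the randomized query complexity of approximate correlated equilibrium in binary-action games, up to logarithmic factors. The optimal rate changes from $1/\varepsilon^2$ to $\sqrt n/\varepsilon$ at $\varepsilon\approx1/\sqrt n$. Exact equilibria remain exponentially hard with one-bit payoffs and free output. We leave open the exact logarithmic factors, the optimal dependence on $m$, and the optimal dependence on $n$ for single-payoff queries. RECUT is centralized, and we do not claim that uncoupled dynamics attain its rate.

## A The Hard Distribution

### A.1 Games and flows

Identify binary profiles with the vertices of $\{0,1\}^n$. Let $v^{(i)}$ be $v$ with bit $i$ flipped, and put $g_i(v)=u_i(v^{(i)})-u_i(v)$. Adding the two nontrivial constraints (1) of player $i$ shows that every $\varepsilon$-CE satisfies

$$
\mathbb E_x\,g_i\le2\varepsilon. \tag{4}
$$

A *flow* is a function on directed edges with $f(v,v')=-f(v',v)$. We identify a directed edge, path or cycle with the unit flow along it. A *square* is a 4-cycle of the cube. Fix an orientation for every edge and every square.

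We use the following consequence of Vershynin (2012, Theorem 5.39). There is a universal $\kappa\in(0,1)$ such that, for $1\le K\le\kappa M$, an $M\times K$ matrix $A$ of independent uniform signs satisfies

$$
\|A\alpha\|_2\ge\tfrac12\sqrt M\,\|\alpha\|_2\qquad\text{for all }\alpha\in\mathbb R^K \tag{5}
$$

with probability at least $1-2e^{-\kappa M}$.

### A.2 Construction

The construction forces an equilibrium to spread some mass over many rare profiles. Random circulations conceal these profiles without changing the net flow out of any vertex.

**Parameters.** Let $L=\lceil\log_2(1/\varepsilon)\rceil$ and set

$$
d=40L,\qquad h=5L,\qquad B=4d^4,\qquad\gamma=9d^5\varepsilon,
$$

$$
M=\min\left\{\left\lfloor\frac{n/d-1}{2}\right\rfloor,\left\lfloor\frac1{64\gamma^2}\right\rfloor\right\},\qquad J=2M+1,\qquad p=4\gamma\sqrt M,\qquad q=\left\lfloor\frac{\kappa M}{60p}\right\rfloor.
$$

By the choice of $\varepsilon_0$ and $C$, we may assume that $L$, $M$ and $q$ exceed any fixed constant. We have $p\le1/2$ and $q,J\le4^L$. In particular, $h\ge2\log_2(2q)$.

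Only $Jd\le n$ players are used. The others receive payoff zero and affect nobody. They can be marginalized out, so we assume from now on that there are exactly $Jd$ players.

**Fibers.** Divide the players into blocks $0,1,\dots,2M$ of size $d$. A *fiber* of block $j$ is a $d$-dimensional subcube obtained by fixing all bits outside that block. Every edge lies in exactly one fiber, and every profile lies in $J$ fibers. Two distinct fibers share at most one profile.

**Labels.** Give each profile $v$ an independent label $s(v)\in\{0\}\cup\{\pm1\}^M$. With probability $1-p$ the label is the zero vector. Otherwise it is a uniform sign vector, and we call $v$ *rare*. Define

$$
c_0(v)=p-\mathbf 1\{v\text{ is rare}\},\qquad c_j(v)=s_j(v),\qquad c_{M+j}(v)=-s_j(v)\qquad(1\le j\le M).
$$

Each $c_j(v)$ has mean zero and lies in $[-1,1]$.

**The flow.** For $v,w$ in a fiber $F$, let $P_{v,w}$ be the shortest path from $v$ to $w$ that flips bits in increasing order. Put $\varphi_{F,v}=2^{-d}\sum_{w\in F}P_{v,w}$. Its net outflow at $y\in F$ is $\mathbf 1\{y=v\}-2^{-d}$. On a fiber $F$ of block $j$, define

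$$
f|_F=\sum_{v\in F}c_j(v)\,\varphi_{F,v}+\sum_{\text{squares }\Gamma\subseteq F}X_\Gamma\,\Gamma+\sum_{\text{edges }e\subseteq F}Y_e\,e. \tag{6}
$$

The coefficients $X_\Gamma$ and $Y_e$ are independent centered Laplace variables, also independent of the labels. Their scales are $\sigma=d^3$ and $\nu=2^{-4L}$, respectively. Here scale $\sigma$ means density $e^{-|x|/\sigma}/(2\sigma)$.

**Payoffs.** Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and set

$$
u_i(v)=\tfrac12+\tfrac12\operatorname{clip}\big(f(v^{(i)},v)/B\big).
$$

Then $g_i(v)=\operatorname{clip}(f(v,v^{(i)})/B)$. The answer to a query at $v$ depends only on the values of $f$ on the edges at $v$.

**Exposed profiles.** For a set $Q$ of profiles, obtain its closure $Q^*$ by repeatedly adding any profile with more than $h$ neighbors in the current set. Thus $Q^*$ is the smallest superset of $Q$ such that each outside profile has at most $h$ neighbors in it. Let $Q^\circ$ consist of the profiles outside $Q$ that lie in more than $h$ fibers meeting $Q$. Define

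$$
E(Q)=Q^*\cup Q^\circ.
$$

This set contains $Q$, is increasing in $Q$, and is empty when $Q$ is empty.

## B Proofs of the Theorems

### B.1 Two central lemmas

**Lemma 1 (Progress of a cut).** Let $\mathcal K\subseteq\Delta$ be convex with $\mu(\mathcal K)>0$, and let $w$ be a center of $\mathcal K$. For all $r\in[-1,1]^N$ and $a\in\mathbb R$,

$$
\mu\big(\mathcal K\cap\{w':\langle w',r\rangle\ge a\}\big)\le\mu(\mathcal K)\exp\Big(-\tfrac{\sqrt\lambda}{3}\big(a-\langle w,r\rangle\big)\Big).
$$

**Lemma 2 (Hidden labels).** In the construction of Appendix A, let $Q$ be a fixed set of at most $q$ profiles.

(a) We have $|E(Q)|\le3q$.

(b) Let $z\notin E(Q)$. Let $\mathcal A$ be an event determined by the labels of profiles other than $z$ and by the values of $f$ on edges with an endpoint in $Q$. Then, for every label $a$,

$$
\mathbb P\big(\mathcal A\cap\{s(z)=a\}\big)\le2\,\mathbb P(\mathcal A)\,\mathbb P(s(z)=a).
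$$

### B.2 Proof of Lemma 1

We use two standard facts.

- If a probability density on an open convex set is proportional to $e^{-V}$ with $\nabla^2V\succ0$, then $\operatorname{Var}\psi\le\mathbb E\langle\nabla\psi,(\nabla^2V)^{-1}\nabla\psi\rangle$ (Brascamp & Lieb, 1976).
- A real log-concave variable $U$ with mean $0$ and variance $1$ satisfies $\mathbb P(U\le0)\ge1/e$, and its density is at most $1$ (Lovász & Vempala, 2007, Section 5).

Let $W$ have law $\mu$ conditioned on $\mathcal K$, and put $Z=\langle W,r\rangle$. Since $W$ is log-concave, so is $Z$.

For $\theta\in\mathbb R$, tilt the law of $W$ by $e^{\theta Z}$. The tilted law has potential $V(w')=-\lambda H(w')-\theta\langle w',r\rangle$ on the relative interior of $\mathcal K$. For each tangent vector $\delta$, Cauchy–Schwarz gives

$$
\delta^\top\nabla^2V(w')\,\delta=\lambda\sum_k\frac{\delta_k^2}{w'_k}\ge\lambda\|\delta\|_1^2\ge\lambda\langle\delta,r\rangle^2.
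$$

By the first fact, $Z$ has variance at most $1/\lambda$ under every tilt. Its log-moment generating function therefore has second derivative at most $1/\lambda$. Chernoff's bound yields

$$
\mathbb P(Z\ge\mathbb EZ+s)\le e^{-\lambda s^2/2}\qquad(s\ge0). \tag{7}
$$

Put $y=\sqrt\lambda\,(a-\langle w,r\rangle)$. We must show that $\mathbb P(Z\ge a)\le e^{-y/3}$. This is trivial for $y\le0$, so let $y>0$. If $\operatorname{Var}Z=0$, then (3) gives $Z=\langle w,r\rangle<a$ almost surely. Otherwise there are two cases.

If $y\le0.9$, then (3) and the second fact give $\mathbb P(Z\le\langle w,r\rangle)\ge1/e-0.1$. Hence

$$
\mathbb P(Z\ge a)\le1.1-1/e\le e^{-0.3}\le e^{-y/3}.
$$

If $y>0.9$, then (3) gives $a-\mathbb EZ\ge(y-0.1)/\sqrt\lambda$. By (7),

$$
\mathbb P(Z\ge a)\le e^{-(y-0.1)^2/2}\le e^{-y/3}.\qquad\square
$$

### B.3 Proof of Lemma 2

We first recall the entropy form of the edge-isoperimetric inequality.

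**Lemma 3.** Partition the coordinates into groups, and let $D$ be a nonempty set of profiles. For $v\in D$, let $\deg(v)$ count the groups $j$ for which another element of $D$ differs from $v$ only within group $j$. Then $\sum_{v\in D}\deg(v)\le|D|\log_2|D|$.

*Proof.* Let $U$ be uniform on $D$, and measure Shannon entropy $\mathsf H$ in bits. Given the coordinates $U_{-j}$ outside group $j$, the group $U_j$ is uniform on its possible values. So $\mathsf H(U_j\mid U_{-j})$ is at least the probability that $j$ is counted in $\deg(U)$. Therefore

$$
\mathbb E\deg(U)\le\sum_j\mathsf H(U_j\mid U_{-j})\le\sum_j\mathsf H(U_j\mid U_{<j})=\log_2|D|.\qquad\square
$$

*Proof of Lemma 2(a).* Suppose the closure process adds at least $q$ profiles. Let $D$ consist of $Q$ and the first $q$ added profiles. Lemma 3, with single coordinates as groups, gives $hq<2q\log_2(2q)$. This contradicts $h\ge2\log_2(2q)$, so $|Q^*|\le2q$.

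Suppose next that $|Q^\circ|\ge q$. Let $D$ consist of $Q$ and $q$ elements of $Q^\circ$. Lemma 3, with the blocks as groups, gives the same contradiction. Hence $|E(Q)|\le3q$. $\square$

*Proof of Lemma 2(b).* Fix two labelings $s,s'$ that differ only at $z$. In each fiber $F\ni z$, the flows (6) differ by $\delta_F\varphi_{F,z}$, where $|\delta_F|\le2$. Only fibers meeting $Q$ contain edges with an endpoint in $Q$. Since $z\notin E(Q)$, at most $h$ such fibers contain $z$. Fix one of them, $F$.

Call $w\in F$ *remote* if its Hamming distance from every point of $Q^*\cap F$ exceeds $h$. By Hoeffding's inequality, the fraction $\rho$ of non-remote points satisfies

$$
\rho\le2q\exp\big(-2(d/2-h)^2/d\big)=2q\,e^{-11.25L}\le2^{-13L}.
$$

For remote $w$, there is a shortest path $P'_w$ from $z$ to $w$ that avoids $Q^*$. Indeed, suppose the current point is outside $Q^*$. If its distance from $w$ exceeds $h$, then more than $h$ of its neighbors are closer to $w$, and at most $h$ of them lie in $Q^*$. Once the distance is at most $h$, the rest of any shortest path avoids $Q^*$, because $w$ is remote.

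The paths $P_{z,w}$ and $P'_w$ flip the same bits in different orders. Exchanging two consecutive flips changes a path by a signed square. So $P_{z,w}-P'_w$ is a signed sum of at most $d^2/2$ squares of $F$. Now write

$$
\varphi_{F,z}=2^{-d}\sum_{w\text{ remote}}P'_w+2^{-d}\sum_{w\text{ remote}}(P_{z,w}-P'_w)+2^{-d}\sum_{w\text{ not remote}}P_{z,w}.
$$

The first term vanishes on all edges with an endpoint in $Q$. The second is a combination of squares whose coefficients have $\ell_1$-norm at most $d^2/2$. The third is a combination of edges whose coefficients have $\ell_1$-norm at most $d\rho$.

Multiply by $\delta_F$ and sum over the at most $h$ fibers. We obtain deterministic vectors $\xi,\zeta$ with

$$
\|\xi\|_1\le hd^2,\qquad\|\zeta\|_1\le2hd\,2^{-13L},
$$

such that the flows built from $(s,X,Y)$ and from $(s',X+\xi,Y+\zeta)$ agree on every edge with an endpoint in $Q$. This translation changes the joint Laplace density by a factor of at most

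$$
\exp\big(\|\xi\|_1/\sigma+\|\zeta\|_1/\nu\big)\le\exp\big(\tfrac18+400L^22^{-9L}\big)\le2.
$$

Hence $\mathbb P(\mathcal A\mid s)\le2\,\mathbb P(\mathcal A\mid s')$. Take $s(z)=a$, and average over $s'(z)$ and over the common remaining labels. This gives $\mathbb P(\mathcal A\mid s(z)=a)\le2\,\mathbb P(\mathcal A)$. $\square$

### B.4 Proof of Theorem 1

Any output is correct by Line 3, so it remains to bound $\tau$.

Suppose the algorithm does not stop at step $t$. By the minimax theorem, some $w^*\in\Delta$ satisfies $\langle w^*,r^j\rangle>\varepsilon$ for all $j\le t$. Since $\|r^j\|_\infty\le1$,

$$
(1-\varepsilon/4)\,w^*+(\varepsilon/4)\,\Delta\subseteq\mathcal K_t.
$$

The density of $\mu$ varies by a factor of at most $N^\lambda$, because $0\le H\le\log N$. Thus

$$
\mu(\mathcal K_t)\ge N^{-\lambda}(\varepsilon/4)^{N}=(\varepsilon/4)^{2N}.
$$

In particular, the next center exists.

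Let $G_t=\sum_{j\le t}(\varepsilon/2-\langle w^j,r^j\rangle)$. Lemma 1 gives $\mu(\mathcal K_t)\le\exp(-\sqrt\lambda\,G_t/3)$. Therefore, for all $t<\tau$,

$$
G_t\le\frac{6N\log(4/\varepsilon)}{\sqrt\lambda}=6\sqrt{N\log N\,\log(4/\varepsilon)}=:\bar G.
$$

The final increment is at most $3/2$, so $G_{\min\{t,\tau\}}\le\bar G+3/2$ for every $t$. By (2), each increment has conditional mean $\varepsilon/2$. Optional stopping at the bounded time $\min\{t,\tau\}$ gives

$$
\tfrac\varepsilon2\,\mathbb E\min\{t,\tau\}\le\bar G+\tfrac32.
$$

Letting $t\to\infty$ completes the proof. $\square$

### B.5 Proof of Theorem 2

Suppose an algorithm has expected cost at most $q/10$ on every game. Abort it if its cost would exceed $q$, and otherwise let it query the support of its output. By Markov's inequality, the resulting algorithm succeeds with probability at least $2/5$. It makes at most $q$ queries, and its output is supported on queried profiles.

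We show that every deterministic algorithm of this form succeeds with probability at most $3/10$ on the random game of Appendix A. Averaging over the algorithm's coins then gives a contradiction. Let $Q_k$ be the set of the first $k$ queries. It is determined by the first $k-1$ answers.

**Step 1: the queried profiles have the intended gains.** For a fiber $F$ of block $j$, put $\bar c_F=2^{-d}\sum_{v\in F}c_j(v)$. Call $F$ *regular* if $|\bar c_F|\le2^{-2L}$ and each edge $e$ of $F$ satisfies

$$
\Big|\sum_\Gamma X_\Gamma\Gamma(e)\Big|\le3d^4,\qquad|Y_e|\le d\nu.
$$

Condition on a sequence of $k$ queries, and let $F$ be a fiber that meets $Q_k$ but not $Q_{k-1}$. The conditioning event depends only on the labels and noise in fibers meeting $Q_{k-1}$. There are at most $qJ\le2^{4L}$ such fibers, and each shares at most one profile with $F$. So the noise in $F$, and all but at most $2^{4L}$ of its labels, retain their original independent laws.

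Each edge lies in $d-1$ squares of $F$, and $\mathbb Ee^{X_\Gamma/(2\sigma)}=4/3$. Apply Chernoff's bound to the square noise, the Laplace tail bound to $Y_e$, and Hoeffding's inequality at threshold $2^{d-3L}$ to the sum of $c_j$ over the unaffected labels. The conditional probability that $F$ is not regular is at most

$$
d2^d(4/3)^de^{-3d/2}+d2^de^{-d}+2\exp(-2^{34L-1})\le e^{-10L}.
$$

Hence all fibers meeting a query are regular, except with probability $2^{4L}e^{-10L}\le1/10$.

Consider an edge $e$ of $F$ in the $\ell$th direction of the block. The value $\varphi_{F,v}(e)$ is nonzero only if $v$ agrees with $e$ in all later coordinates. There are $2^\ell$ such $v$, and each has $|\varphi_{F,v}(e)|=2^{-\ell}$. So the first sum in (6) has absolute value at most $1$ on every edge. In a regular fiber we therefore have $|f|\le1+3d^4+d\nu\le B$, and no clipping occurs.

Squares have zero net outflow at every vertex. Thus, if all fibers meeting a query are regular, every queried $v$ and every block $j$ satisfy

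$$
\Big|B\sum_{i\in\text{block }j}g_i(v)-c_j(v)\Big|\le2^{-2L}+d^2\nu\le\varepsilon.
$$

By (4), any $\varepsilon$-CE $x$ supported on the queries then satisfies

$$
\mathbb E_x\,c_j\le2dB\varepsilon+\varepsilon\le\gamma\qquad(0\le j\le2M). \tag{8}
$$

**Step 2: few rare profiles are found, and their labels do not cancel.** For $k=1,2,\dots$, list the elements of $E(Q_k)\setminus E(Q_{k-1})$ in lexicographic order. This produces a list $z_1,z_2,\dots$ containing all queries. By Lemma 2(a), it has length at most $3q$. Let $s^\ell=s(z_\ell)$, and pad the sequence of labels with zeros to length $3q$.

Fix a sequence of $k$ queries for which $z_\ell$ enters the list at step $k$. Consider the event that the algorithm makes these queries and that $s^1,\dots,s^{\ell-1}$ take prescribed values. Lemma 2(b) applies to this event with $Q=Q_{k-1}$ and $z=z_\ell$. Summing over these disjoint cases gives

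$$
\mathbb P(s^\ell=a\mid s^1,\dots,s^{\ell-1})\le2p\,2^{-M}\qquad\text{for all }a\in\{\pm1\}^M. \tag{9}
$$

Let $K$ be the number of rare profiles in the list. By (9), $\mathbb EK\le6pq\le\kappa M/10$. Hence $K\le\kappa M$ except with probability $1/10$.

Let $A$ be the $M\times K$ matrix whose columns are their labels. By (9), any $k$ fixed positions in the list carry prescribed nonzero labels with probability at most $(2p\,2^{-M})^k$. Sum over the positions and over the sign matrices that violate (5). The probability that $1\le K\le\kappa M$ and $A$ violates (5) is at most

$$
\sum_{k}\binom{3q}{k}(2p)^k\cdot2e^{-\kappa M}\le2e^{6pq-\kappa M}\le2e^{-0.9\kappa M}\le\frac1{10}.
$$

**Step 3: no equilibrium is supported on the queries.** Outside an event of probability $3/10$, the conclusions of Steps 1 and 2 all hold. Suppose that in this case $x$ is an $\varepsilon$-CE supported on the queries. Let $\alpha\in\mathbb R^K$ be its vector of masses on the rare profiles in the list.

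Inequality (8) for $j=0$ gives $\|\alpha\|_1\ge p-\gamma>0$, so $K\ge1$. The other inequalities in (8) give $\|A\alpha\|_\infty\le\gamma$. Using (5) and $K\le M$,

$$
\gamma\sqrt M\ge\|A\alpha\|_2\ge\tfrac12\sqrt M\,\|\alpha\|_2\ge\tfrac12\|\alpha\|_1\ge\tfrac12\big(4\gamma\sqrt M-\gamma\big)>\gamma\sqrt M.
$$

This is a contradiction, so the algorithm succeeds with probability at most $3/10$.

We conclude that $\mathsf Q(n,\varepsilon)\ge q/10$. Finally,

$$
q=\left\lfloor\frac{\kappa\sqrt M}{240\gamma}\right\rfloor=\Omega\left(\min\left\{\frac1{\gamma^2},\frac{\sqrt{n/d}}{\gamma}\right\}\right),
$$

where $n$ is the original number of players. Substituting $\gamma=9d^5\varepsilon$ and $d=40L$ proves the theorem. $\square$

*Proof of Corollary 1.* The output of Algorithm 1 has support size at most $\tau$, so its cost is at most $2\tau$. The first item follows from Theorem 2, Theorem 1 with $N=2n$, and the $O(\varepsilon^{-2}\log n)$ bound for regret minimization (Cesa-Bianchi & Lugosi, 2006, Section 7.4). For the second item, apply Theorem 2 at accuracy $e^{-n/C}$, and note that querying every profile suffices. The third item is Theorem 1 with $N=nm(m-1)$ and with $N=nm$. $\square$

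*Proof of Corollary 2.* Let $\varepsilon=\min\{S^{-1/2},\sqrt n/S\}/\log^6S$. For large $S$ we have $\varepsilon\le\varepsilon_0$ and $\log(1/\varepsilon)\le2\log S$. With $c'=1/(2C)$ and $S_0$ large enough, Theorem 2 gives $\mathsf Q(n,\varepsilon)>2S$.

The dynamics can be simulated with one query per distinct profile, so their empirical distribution can be output at cost at most $2S$. With two actions, this distribution is an $\varepsilon$-CE whenever every regret is at most $\varepsilon T$. On some game, this event must therefore have probability less than $1/2$. $\square$

### B.6 Proof of Theorem 3

Let $n$ be large, and set

$$
b=\lfloor(n-3)/2\rfloor,\qquad\Lambda=\lfloor2^{b/2}/10\rfloor,\qquad q=\lfloor\Lambda/(4001b)\rfloor.
$$

There are $b$ *light* players with joint action $a\in\{0,1\}^b$, $b$ *heavy* players with joint action $a'\in\{0,1\}^b$, and three *observers*. A remaining player, if any, is idle and is marginalized out. Put $y=a\oplus a'$. A flip by light player $j$ or by heavy player $j$ changes $y$ to $y^{(j)}$. We denote their gains from flipping by $g_j$ and $g'_j$.

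**Light players.** Light player $j$ receives $\mathbf 1\{y_1=\dots=y_j=0\}$. If the first nonzero coordinate of $y$ is $k$, then $g_j=-1$ for $j<k$, $g_k=1$, and $g_j=0$ for $j>k$. If $y=0$, then every $g_j=-1$. Therefore

$$
\sum_j2^{j-1}g_j=1-2^b\,\mathbf 1\{y=0\}. \tag{10}
$$

**Heavy players.** Generate a walk $Z_0=0,Z_1,\dots,Z_\Lambda$ in $\{0,1\}^b$. It visits the coordinates cyclically and replaces the current coordinate by a fresh uniform bit. Heavy player $j$ receives $1$ if the walk ever moves from $y^{(j)}$ to $y$, and $0$ otherwise.

Between two steps that update the same coordinate, all other coordinates are refreshed. So the two steps use the same edge with probability at most $2^{1-b}$. Except with probability $\Lambda^22^{-b}\le1/100$, no edge is used twice. In that case,

$$
\sum_jg'_j=\mathbf 1\{y=0\}-\mathbf 1\{y=Z_\Lambda\}.
$$

Together with (10), this gives

$$
\sum_j2^{j-1}g_j+2^b\sum_jg'_j=1-2^b\,\mathbf 1\{y=Z_\Lambda\}. \tag{11}
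$$

By (4) with $\varepsilon=0$, every exact CE then has a profile with $y=Z_\Lambda$ in its support.

**Observers.** Draw $\beta$ uniformly from $\{0,1\}^3$. Mark each pair $(a,a')$ independently with probability $1/(100q)$. Observer $j$ receives $1$ if $(a,a')$ is marked and its own action is $\beta_j$, and $0$ otherwise.

Call the resulting random game $G$. Let $G_0$ be the game with the same walk and no marks. All payoffs in both games lie in $\{0,1\}$.

**The endpoint is hard to find.** Consider a deterministic algorithm that makes at most $\Lambda/b$ queries to $G_0$. Simulate it by answering its $k$th query using only $Z_0,\dots,Z_{kb}$. In this simulation, the value $y^k$ of $y$ at the $k$th query is determined by $Z_0,\dots,Z_{(k-1)b}$. For $t\ge kb$, the point $Z_t$ is uniform and independent of $y^k$.

By a union bound, except with probability $\Lambda^22^{-b}\le1/100$, we have $y^k\ne Z_t$ for all $k$ and all $kb\le t\le\Lambda$. The answer at $y^k$ depends only on moves of the walk that touch $y^k$. So in this case the simulated run equals the true run, and no query has $y=Z_\Lambda$.

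**Large supports do not help.** Now fix a deterministic algorithm that makes at most $q$ queries and outputs an arbitrary distribution. Let $x$ be its output on $G_0$. Both $x$ and the queries of this run are independent of $\beta$ and of the marks. Except with probability $1/100$, none of these queries is marked, and the algorithm also outputs $x$ on $G$.

Suppose that $x$ has support size at most $4000q$. Querying this support brings the total to at most $4001q\le\Lambda/b$ queries. By (11) and the preceding argument, the probability that $x$ has such a support and is a CE of $G$ is at most $2/100$.

Suppose instead that the support has more than $4000q$ elements. Then some observer profile $\beta'\in\{0,1\}^3$, chosen as a function of $x$, occurs in the support with more than $500q$ distinct pairs $(a,a')$. Except with probability $e^{-5}<1/100$, one of these pairs is marked. Except with probability $1/8$, we have $\beta'_j\ne\beta_j$ for some $j$.

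When both events occur, let observer $j$ replace the recommendation $\beta'_j$ by $\beta_j$. This deviation never loses, and it gains at a profile of positive probability. So $x$ is not a CE of $G$.

The algorithm therefore succeeds on $G$ with probability at most $4/100+1/8<2/5$. By averaging, the same bound holds for randomized algorithms with at most $q$ queries. An algorithm as in the theorem with at most $q/10$ expected queries on every game could be truncated at $q$ queries and would still succeed with probability at least $2/5$. Hence its expected number of queries exceeds $q/10=\Omega(2^{n/4}/n)$ on some game. $\square$
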